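\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{c}}
\newcommand{\hi}{\bar{c}}

\begin{document}

\title{An Approximately Optimal Combinatorial Procurement Auction with Balanced XOR Minded Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit optimal auctions for combinatorial procurement are available when each seller bids on one bundle. This paper treats XOR minded sellers, who can supply either of two bundles but not both, under arbitrary covering constraints with free disposal. All costs are independent. A seller's two costs have positive densities on a common bounded interval, and their distribution functions are within a factor $\rho$ of each other. Under regularity, we construct a deterministic, dominant strategy incentive compatible, ex-post individually rational auction whose expected payment is $O(\rho)$ times that of the optimal randomized Bayesian auction, for any number of sellers and items. Without regularity we obtain the factor $O(\rho^3)$. In the regular case, no dominant strategy auction, even a randomized one, improves on the order $\rho$ in the worst case. With three bundles per seller no finite factor is possible, even for three sellers, three items, regular costs and $\rho$ arbitrarily close to $1$.
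\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
In a combinatorial procurement auction, a buyer has to cover a list of items with bundles offered by sellers whose costs are private. A seller with one production line or one vehicle can often take either of two jobs, but not both. Such a seller is called \emph{XOR minded}. His private information has two dimensions, and his reports can influence which job he gets as well as whether he gets one.

An \emph{optimal auction} minimizes the buyer's expected payment subject to two requirements. Bayesian incentive compatibility (BIC) asks that truthful bidding be best on average against truthful rivals. Interim individual rationality (IIR) asks that each type of each seller expect a non-negative utility. A buyer would prefer the stronger properties of dominant strategy incentive compatibility (DSIC) and ex-post individual rationality (ex-post IR), which hold whatever the rivals bid. With one bundle per seller she gets them at no extra cost. We ask what they cost with XOR minded sellers, and which auction she should use.

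\subsection{Contributions and Outline}
Myerson \cite{Myerson} found the optimal auction for one dimensional types. Ledyard \cite{Ledyard} treated single minded bidders, Iyengar and Kumar \cite{IK} treated private capacities, and Gujar and Narahari \cite{GN} combined the two. The last paper also poses the problem studied here. For XOR minded sellers with independent regular costs it proposes to minimize the sum of Myerson's virtual costs, and it leaves the irregular case open. Example \ref{ex:fail} shows that this rule need not be BIC, so the regular case needs a new answer too.

For unit demand and additive buyers with independent values, DSIC auctions earn a constant fraction of the optimal revenue \cite{CHMS,CMS,Yao15,CDW16}. These auctions rely on the freedom to leave items unsold. A buyer who must cover her demand has no such freedom. Minooei and Swamy \cite{MS} discuss this obstacle. They solve multidimensional covering problems by linear programming, for explicitly listed discrete priors and an incentive notion weaker than DSIC. Cai, Daskalakis and Weinberg \cite{CDW12} compute optimal BIC mechanisms for finite type spaces. BIC and DSIC are payoff equivalent for independent one dimensional types \cite{MV,GGKMS}. Yao \cite{Yao17} and Yin \cite{Yin} prove strict revenue gaps for additive buyers, where the ratio is bounded by the results above.

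To our knowledge, no earlier DSIC auction for multidimensional sellers approximates the optimal Bayesian payment under general covering constraints. Under the assumptions of Section \ref{sec:model}, where $\rho$ bounds the ratio between a seller's two cost distribution functions, we obtain the following.
\begin{enumerate}
\item For regular costs, we give a deterministic, DSIC, ex-post IR auction that pays $O(\rho)$ times the optimum. It minimizes a sum of scores, each computed from one seller's bid and prior.
\item Without regularity, a variant pays $O(\rho^3)$ times the optimum. In particular, the factor is an absolute constant if each seller's two costs are identically distributed.
\item There are regular instances in which every DSIC auction pays $\Omega(\rho)$ times the optimum. The worst case cost of dominant strategies under regularity is therefore $\Theta(\rho)$.
\item With three bundles per seller the cost of dominant strategies is unbounded, even for regular costs and $\rho$ close to $1$.
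\end{enumerate}
The constants in our upper bounds are large, and we have not tried to reduce them.

Section \ref{sec:model} gives the model and preliminaries. Section \ref{sec:auction} presents the auction and proves the first two results. Section \ref{sec:limits} proves the other two, and Section \ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}
There is one buyer and there are finitely many risk neutral sellers. An outcome $\omega$ assigns to seller $i$ a value $\omega_i\in\{0,1,2\}$, the index of the bundle he supplies, with $0$ meaning none. His utility is his payment minus the cost of that bundle. The buyer must choose an outcome in a known non-empty set $\Omega$.

\begin{example}
Each seller offers two known disjoint sets of items, and $\Omega$ consists of the outcomes in which every item is supplied. This is the XOR model of \cite{GN}. Multi-unit demands, with bundles of known quantities, give another admissible $\Omega$.
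\end{example}

Our assumptions are as follows.
\begin{itemize}
\item \emph{Free disposal.} If $\omega\in\Omega$ and $\omega_i=0$, the outcome stays in $\Omega$ when seller $i$ is given one of his bundles.
\item \emph{Independence.} All costs are independent. The two costs of seller $i$ have positive densities on an interval $(\lo_i,\hi_i)$, where $0\le\lo_i<\hi_i<\infty$. His bids lie in this interval.
\item \emph{Balance.} His two distribution functions satisfy $F_{i1}\le\rho F_{i2}$ and $F_{i2}\le\rho F_{i1}$.
\item Some sellers may be single minded, with only one bundle.
\end{itemize}
Balance is essentially a condition on lower tails, since above both medians the ratio is at most $2$. It does not relate different sellers to each other.

We write $\OPT$ for the infimum of the expected payment over all randomized BIC and IIR mechanisms. For a randomized mechanism, DSIC refers to expected utility over its coins. Most arguments concern one seller, whose index we drop. Table \ref{tab:notation} lists the notation.

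\begin{table}[ht]
\centering
\caption{Notation for one seller}\label{tab:notation}
\begin{tabular}{|l|l|}\hline
$c=(c_1,c_2)$ & His type; $c_{-j}$ is the cost other than $c_j$\\\hline
$F_j,\ f_j$ & Distribution function and density of $c_j$\\\hline
$m,\ d_j$ & $m=\min(c_1,c_2)$ and $d_j=c_j-m$\\\hline
$R_j(p)$ & $pF_j(p)$, the expected cost of posting price $p$ for bundle $j$\\\hline
$H_j$ & Ironed virtual cost of $c_j$\\\hline
$X=(X_1,X_2)$ & Interim probabilities of supplying the two bundles\\\hline
$T,\ U$ & Interim payment, and interim utility $U=T-c\cdot X$\\\hline
$\E[Z;Y]$ & Expectation of $Z$ times the indicator of the event $Y$\\\hline
\end{tabular}
\end{table}

\subsection{Some Preliminaries}
BIC says that for all types $c,c'$,
\begin{equation}\label{eq:ic}
U(c')\ge U(c)+(c-c')\cdot X(c).
\end{equation}
Hence $U$ is convex and non-increasing, its decrease along coordinate $j$ is the integral of $X_j$, and
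\begin{equation}\label{eq:mon}
(c-c')\cdot(X(c)-X(c'))\le0;
\end{equation}
see \cite{Rochet}. Under DSIC the same statements hold for each profile of rival bids.

The distribution $F_j$ is \emph{regular} if $t+F_j(t)/f_j(t)$ is non-decreasing, as it is for every non-increasing density. In that case $H_j$ is this function. In general, $H_j(t)$ is the right derivative at $q=F_j(t)$ of the greatest convex minorant of $q\mapsto qF_j^{-1}(q)$. We put $H_j(t)=t$ for $t\le\lo$ and $H_j(t)=\infty$ for $t\ge\hi$. We use three standard facts, the procurement versions of results in \cite{Myerson}.
\begin{itemize}
\item[(M1)] $H_j$ is non-decreasing and $H_j(t)\ge t$. Each event $\{H_j(c_j)\le\kappa\}$ or $\{H_j(c_j)<\kappa\}$ equals, up to a null set, an event $\{c_j\le p\}$ with $\E[H_j(c_j);c_j\le p]=R_j(p)$.
\item[(M2)] If (\ref{eq:ic}) holds and $U\ge0$, then $\E[H_j(c_j)X_j]\le\E[c_jX_j+U]\le\E[T]$. This is Myerson's inequality, applied with $c_{-j}$ fixed.
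\item[(M3)] If $F_j$ is regular and $0\le s<t<\hi$, then
\[H_j(t)\,\PP(s<c_j\le t)\ge R_j(t)-R_j(s)\ge(t-s)F_j(t).\]
\end{itemize}

\section{An Approximately Optimal Auction for XOR Minded Bidders}\label{sec:auction}
We first show what goes wrong with Myerson's virtual costs.

\begin{example}\label{ex:fail}
The buyer needs two items, and each of two sellers can supply either one. For both sellers $F_1(t)=\sqrt t$ and $F_2(t)=t$ on $(0,1)$, so $H_1(t)=3t$ and $H_2(t)=2t$. If the buyer minimizes total virtual cost, then $X_1$ is a strictly decreasing function of $3c_1-2c_2$, and $X_2=1-X_1$. For $c=(0.2,0.1)$ and $c'=(0.9,0.9)$ we get $X_1(c)>X_1(c')$, and so
\[(c-c')\cdot(X(c)-X(c'))=0.1\,(X_1(c)-X_1(c'))>0.\]
By (\ref{eq:mon}), no payments make this rule BIC.
\end{example}

A seller facing two prices chooses between his bundles according to $c_1-c_2$. We therefore use two scores whose difference depends only on $c_1-c_2$. Their common part may depend on the whole type, and need not be monotone. Free disposal will repair the resulting failures of monotonicity.

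\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under the assumptions of Section \ref{sec:model}, some deterministic, DSIC and ex-post IR auction has expected payment at most
\begin{enumerate}
\item $C\rho\cdot\OPT$, if all distributions are regular;
\item $C\rho^3\cdot\OPT$ in general.
\end{enumerate}
\end{theorem}
In the second case we construct a lottery over such auctions that meets the bound on average.

\subsection{The Scores}
A single minded seller is scored by his ironed virtual cost. Consider an XOR minded seller. Define $\tau$ by $\max_jF_j(\tau)=1/2$, and put
\[\pi=F_1(\tau)F_2(\tau)\in\Big[\frac1{4\rho},\frac14\Big],\qquad
Q(t)=t\,\min_jF_j(\min(t,\tau)).\]
Then $Q\le R_j$, and
\begin{equation}\label{eq:Q}
R_j(t)\le\rho Q(t)\ \text{ for }t\le\tau,\qquad Q(t)=2\pi t\ge\frac t{2\rho}\ \text{ for }t\ge\tau.
\end{equation}
For $k\in\mathbb Z$, define $t_k$ by $Q(t_k)=2^kQ(\tau)$. Thus $t_k=2^k\tau$ for $k\ge0$. Since $Q(t)/t$ is non-decreasing,
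\begin{equation}\label{eq:geo}
t_k\le2t_{k-1},\qquad \sum_{k:\,t_{k-1}<t}Q(t_k)\le4Q(t).
\end{equation}
We call $I_k=(t_{k-1},t_k]$ a \emph{level} and $S_k=\{c:m\in I_k\}$ a \emph{shell}. We ignore empty shells; the others have positive probability. Set $\eps=2^{-10}$ and $w_k=\eps Q(t_k)$.

\begin{definition}
\emph{Surcharges with budget $b$} are non-decreasing functions $h_1,h_2:[0,\hi-\lo)\to[0,\infty)$ with $h_j(0)=0$ and
\[\E[h_j(d_j);c_j\le p]\le b\,R_j(p)\qquad\text{for all }p\ge0.\]
\end{definition}
We choose the surcharges in Sections \ref{ssec:regular} and \ref{ssec:irregular}. Given them, put $\alpha_j=m+h_j(d_j)$. For each shell $S_k$, let the \emph{floors} $\eta_1,\eta_2>0$ minimize
\begin{equation}\label{eq:EG}
\E[\max(0,\eta_1-\alpha_1,\eta_2-\alpha_2);S_k]-w_k\ln(\eta_1\eta_2).
\end{equation}
This has the form of the dual of the Eisenberg--Gale program \cite{EG}. The objective is strictly convex, and its first term grows linearly in $\max(\eta_1,\eta_2)$. It therefore tends to infinity at infinity and at the boundary, and has a unique minimizer. On $S_k$ define the \emph{markup} and the \emph{scores} by
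\[\Gamma=\max(0,\eta_1-\alpha_1,\eta_2-\alpha_2),\qquad \varphi_j=\alpha_j+\Gamma.\]
Note that $\min_j\varphi_j=m+\Gamma$, and that $\varphi_1-\varphi_2$ is a non-decreasing function of $c_1-c_2$.

For the analysis, put $\theta=\min\{\eta_j:\varphi_j=\eta_j\}$ where $\Gamma>0$, and $\theta=0$ elsewhere. Where $\Gamma>0$, the number $\theta$ is one of the two scores, so $\theta\ge m+\Gamma$.

\begin{lemma}\label{lem:floor}
On $S_k$ we have $\varphi_j\ge\eta_j$. Moreover $\eta_j\,\PP(S_k,\ \varphi_j=\eta_j)\ge w_k$ and $\E[\theta;S_k]\le2w_k$. Consequently
\begin{equation}\label{eq:theta}
\E[\Gamma;m\le t]\le\E[\theta;m\le t]\le8\eps Q(t).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is immediate. At the minimizer, the right derivative of (\ref{eq:EG}) in $\eta_j$ is $\PP(S_k,\varphi_j=\eta_j)-w_k/\eta_j$, and it is non-negative. Now replace $\eta$ by $\lambda\eta$. The left derivative of a maximum of affine functions is the least slope among those attaining the maximum. So the left derivative of (\ref{eq:EG}) at $\lambda=1$ is $\E[\theta;S_k]-2w_k$, and it is non-positive. Summing with (\ref{eq:geo}) gives (\ref{eq:theta}).
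\end{proof}

\subsection{Allocation and Payment Rules}
The buyer finds an outcome $\omega^*\in\Omega$ of least total score, counting $\varphi_0=0$ for an unused seller. She breaks ties by a fixed order on $\Omega$.

Fix a seller and the bids of his rivals. Let $K_j$ be the least total score of the rivals over the outcomes that give him option $j$, or $\infty$ if there is none. Free disposal gives $K_1,K_2\le K_0$. His option in $\omega^*$ minimizes $K_j+\varphi_j$, with ties resolved in an order that does not depend on his bid. Let $W_j$ be the set of his types that get bundle $j$. The types in $W=W_1\cup W_2$ \emph{win}, and the others \emph{lose}.

Label his bundles so that $K_1\le K_2$, and so that bundle $1$ has priority if $K_1=K_2$. If $W$ is empty, he receives no offer. Otherwise define\footnote{Such suprema are universally measurable in the rivals' bids, which suffices for the expectations below.}
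\[\delta=\sup\big(\{0\}\cup\{c_1-c_2:c\in W_1\}\big),\quad
p_2=\sup_{c\in W}\min(c_1-\delta,c_2),\quad p_1=p_2+\delta.\]
For a single minded seller, the price is the supremum of his winning costs. The auction is as follows.
\begin{enumerate}
\item Collect the bids, and compute $\omega^*$ and the prices.
\item A seller who wins bundle $j$ supplies it and is paid $p_j$.
\item A losing seller whose bid satisfies $\max_j(p_j-c_j)>0$ supplies a bundle attaining this maximum, at its price. Other losing sellers supply nothing and are paid nothing.
\end{enumerate}

\begin{lemma}\label{lem:dsic}
The auction is feasible, DSIC and ex-post IR.
\end{lemma}
\begin{proof}
Feasibility follows from free disposal. The minimization ranks bundle $1$ above bundle $2$ whenever $c_1\le c_2$. It also does so whenever $c_1-c_2$ is at most its value at some type in $W_1$. Hence $c_1-c_2\le\delta$ on $W_1$ and $c_1-c_2\ge\delta$ on $W_2$. It follows that $p_j-c_j\ge\max(0,p_{-j}-c_{-j})$ on $W_j$. Thus every type, winning or losing, receives a best option from a menu that does not depend on his bid and that includes supplying nothing. The same holds for a single minded seller.
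\end{proof}

\subsection{A Lower Bound for BIC and IIR Mechanisms}
We now compare the total score of $\omega^*$ with $\OPT$. As in the duality approach of \cite{CDW16}, the bound comes from summing selected incentive constraints.

\begin{theorem}\label{thm:bench}
If all surcharges have budget $b$, the expected total score of $\omega^*$ is at most $196(b+2)\OPT$.
\end{theorem}
\begin{proof}
For an XOR minded seller, put $g'=32\min_jH_j(c_j)$. Put $g''=t_k+Q(t_k)/\PP(S_k)$ on $S_k$ for $k\ge2$, and $g''=m$ where $m\le2\tau$. Let $g=\max(g',g'')$, and define reference scores $\varphi^0_j=g+H_j(c_j)$. For a single minded seller the reference score is $H$.

\emph{Step 1: every BIC and IIR mechanism satisfies $\E[\varphi^0\cdot X]\le196\,\E[T]$.}
By (M2), the terms $H_j$ and $g'$ contribute at most $66\,\E[T]$. The terms $t_k$ and $m$ in $g''$ are at most $2m$, so they contribute at most $2\,\E[c\cdot X]\le2\,\E[T]$. It remains to show that
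\begin{equation}\label{eq:tail}
\sum_{k\ge2}2\pi t_k\,\E[X_1+X_2\mid S_k]\le128\,\E[T].
\end{equation}
The shell $S_k$ is the union of the two rectangles $\{c_j\in I_k,\ c_{-j}>t_{k-1}\}$. So the conditional expectation on $S_k$ is at most the sum of those on the rectangles. Fix $j$. Coupling by quantiles, we can draw a coordinatewise non-decreasing sequence of types $z^2,z^3,\dots$ in which $z^k$ has the conditional law on the $k$th rectangle.

Fix such a sequence and a coordinate $r$. Group the indices $k$ by the level $I_l$ that contains $z^k_r$. Since $l\ge k$, the numbers $t_k$ in group $l$ sum to at most $2t_l$. Let $y^l$ be a type in group $l$ with the largest $X_r$. The types $y^l$ with $l$ of a given parity, preceded by $(\tau,\tau)$, form a non-decreasing chain. The step to $y^l$ increases coordinate $r$ by at least $t_{l-1}-t_{l-2}=t_l/4$. Adding (\ref{eq:ic}) along the chain and using $U\ge0$ gives $\sum_l(t_l/4)X_r(y^l)\le U(\tau,\tau)$ for each parity. Therefore
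\[\sum_kt_kX_r(z^k)\le16\,U(\tau,\tau).\]
There are two values of $j$ and two of $r$, and $\pi U(\tau,\tau)\le\E[U]\le\E[T]$. This proves (\ref{eq:tail}).

\emph{Step 2: for each $\kappa\ge0$ there is an event $Y$ with}
\begin{equation}\label{eq:Y}
\E[\kappa-(m+\Gamma)/2;\,Y]\ge\E[(\kappa-g)^+].
\end{equation}
Both $g'$ and $g''$ lie between $m$ and $g$. So it suffices to find $\tilde g\in\{g',g''\}$ such that $Y=\{\tilde g\le\kappa\}$ satisfies $\E[\Gamma;Y]\le\E[\tilde g;Y]$.

Suppose $\PP(g'\le\kappa)\le7/8$, and take $\tilde g=g'$. By (M1), $Y=\{c_1\le a_1\text{ or }c_2\le a_2\}$ up to a null set, where we may assume $a_1\ge a_2$. We have $\PP(c_2>a_2)\ge1/8$, and $g'=32H_1(c_1)$ on $\{c_1\le a_1,\ c_2>a_2\}$. Thus $\E[g';Y]\ge4R_1(a_1)$, whereas $\E[\Gamma;Y]\le8\eps Q(a_1)$ by (\ref{eq:theta}).

Otherwise take $\tilde g=g''$. Since $g'\ge32m$ and $\PP(m>\tau)\ge1/4$, we have $\PP(\tau<m\le\kappa/32)\ge1/8$. A type in this event but outside $Y$ lies in a shell $S_k$ with $k\ge2$, $t_k\le\kappa/16$ and $2\pi t_k/\PP(S_k)>15\kappa/16$. As $\pi\le1/4$, these shells have total probability at most $1/15$. Hence $\E[g'';Y]\ge(1/8-1/15)\tau\ge\tau/20$.

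Let $k\ge2$ be largest with $S_k\subseteq Y$, or let $k=1$ if there is no such shell. In the first case $Q(t_k)\le\E[g'';Y]$, and in the second $Q(t_k)\le\tau\le20\,\E[g'';Y]$. Since $Y\subseteq\{m\le t_k\}$, we get $\E[\Gamma;Y]\le8\eps Q(t_k)\le\E[g'';Y]$.

\emph{Step 3: exchanging the scores.}
Put $L=b+2$. The budget and (\ref{eq:theta}) give $\E[\varphi_j;c_j\le p]\le LR_j(p)$. Let $\kappa_1\ge\kappa_2\ge0$; the other order is symmetric. Let $Y_1=\{H_1(c_1)\le\kappa_1-\kappa_2\}$, and let $Y$ be the event of Step 2 for $\kappa_2$. Choosing bundle $1$ on $Y_1$ and the cheaper bundle on $Y\setminus Y_1$, we obtain
\begin{align*}
\E\max_j(\kappa_j-\varphi_j/L)^+
&\ge\E[\kappa_1-\kappa_2-\varphi_1/L;\,Y_1]+\E[\kappa_2-(m+\Gamma)/L;\,Y]\\
&\ge\E[(\kappa_1-\kappa_2-H_1(c_1))^+]+\E[(\kappa_2-g)^+]\\
&\ge\E\max_j(\kappa_j-\varphi^0_j)^+.
\end{align*}
The second line uses (M1) and (\ref{eq:Y}). With $\kappa_j=K_0-K_j$, this says
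\[\E\min(K_0,\,K_1+\varphi_1/L,\,K_2+\varphi_2/L)\le\E\min(K_0,\,K_1+\varphi^0_1,\,K_2+\varphi^0_2).\]
Truncation and monotone convergence extend this to infinite $K_j$. By independence, replacing $\varphi^0$ by $\varphi/L$ for one seller at a time never increases the expected minimum total score. (For a single minded seller this is trivial.) Under the reference scores, that minimum is at most the expected score of the outcome of any BIC and IIR mechanism. Step 1 now completes the proof.
\end{proof}

\subsection{Payments and Scores}
It remains to bound payments by scores. Fix a seller and the bids of his rivals. Let $\Pi$ be his expected payment, and let $\Psi$ be his expected score in $\omega^*$. For a single minded seller, $\Pi=\Psi$ by (M1). For an XOR minded seller we may assume that $W$ is non-empty. Put $\mu=\sup_Wm$. Then $p_2\le\mu$, and
\begin{equation}\label{eq:pay}
\Pi\le R_1(p_1)+R_2(\mu),\qquad\Pi\le p_1\le\mu+\delta.
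\end{equation}
When $K_0$ is finite, put $\kappa_j=K_0-K_j$. Types in $W_j$ have $\varphi_j\le\kappa_j$, and losing types have $\varphi_j\ge\kappa_j$ for both $j$.

\begin{lemma}\label{lem:pay}
\begin{enumerate}
\item[(a)] If $W$ meets $S_k$, then $\Psi\ge w_k$. Hence $\Psi\ge\eps Q(\mu)$.
\item[(b)] Suppose $\delta\le16\mu$. If $\mu\ge\tau$, or if $h_1(y)-y$ is non-decreasing for $y\le\delta$, then $\Pi\le35\rho\Psi/\eps$.
\item[(c)] Let $K_0$ be finite, and let $J=(s,t]$ with $\lo<t\le\tau$. If $\kappa_1>t$ and $\kappa_1\PP(c_1\in J)\ge Q(t)/2$, then some winning type has $m\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Some type with scores at least $(\eta_1,\eta_2)$ wins. So a seller with scores exactly $(\eta_1,\eta_2)$ would win, say bundle $j$. Every type in $S_k$ with $\varphi_j=\eta_j$ has $\varphi_{-j}\ge\eta_{-j}$, and so also wins bundle $j$. Apply Lemma \ref{lem:floor}.

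(b) We have $p_1\le17\mu$. If $\mu\ge\tau$, then $\Pi\le34\rho Q(\mu)$ by (\ref{eq:Q}), and (a) applies. Let $\mu<\tau$. Some types then lose, so $K_0$ is finite. Write $e(y)=h_1(y)-y$, so that $\alpha_1=c_1+e(d_1)$.

We claim that $\alpha_1(c)<\kappa_1$ whenever $\mu<c_1<p_1$ and $c_2>\mu$. By the definition of $p_1$, some winning type $c'$ has $\min(c'_1,c'_2+\delta)>c_1$. Also $m(c')\le\mu<m(c)$.

If $c'\in W_1$, then $d_1(c)<d_1(c')\le\delta$, so $\alpha_1(c)<\alpha_1(c')\le\kappa_1$. If $c'\in W_2$, then $c'_2=m(c')$ and $\delta>c_1-c'_2>d_1(c)$. Pick a type in $W_1$ whose value $y$ of $d_1$ exceeds $c_1-c'_2$. That type shows $\kappa_1-\kappa_2\ge h_1(y)$, and $c'$ shows $\kappa_2\ge c'_2$. So $\kappa_1\ge c'_2+y+e(y)>\alpha_1(c)$. This proves the claim.

The types in the claim have $m>\mu$, so they lose. They must therefore have $\Gamma>0$, and hence $\theta>\mu$. As $\PP(c_2>\mu)\ge1/2$, (\ref{eq:theta}) gives
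\[\frac\mu2\,\big(F_1(p_1)-F_1(\mu)\big)\le8\eps Q(p_1)\le136\,\eps\mu F_1(p_1).\]
Thus $F_1(p_1)\le2F_1(\mu)$. By (\ref{eq:pay}) and (\ref{eq:Q}), $\Pi\le34R_1(\mu)+R_2(\mu)\le35\rho Q(\mu)$, and (a) applies.

(c) A type with $c_1\in J$ and $c_2>\tau$ has $\alpha_1=m=c_1<\kappa_1$. If it loses, then $\Gamma>0$ and $\theta\ge\varphi_1\ge\kappa_1$. If all such types lost, we would have $\E[\theta;m\le t]\ge Q(t)/4$, contrary to (\ref{eq:theta}).
\end{proof}

If $K_0=\infty$, every type wins, so $\mu=\hi$ and part (b) applies. From now on $K_0$ is finite. To deal with large $\delta$, we need types whose markup is under control. Fix $\sigma=t_{k_0}$ with $k_0\le0$. Call $c_2$ \emph{$\sigma$-good} if it lies in a level $I_k$ with $k\le k_0$ and $\PP(c_2\in I_k)\ge Q(t_k)/(16\sigma)$. This notion does not depend on the surcharges.

\begin{lemma}\label{lem:good}
\begin{enumerate}
\item[(a)] For every non-increasing function $f\ge0$,
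\[\E[f(c_2);\,c_2\text{ is $\sigma$-good}]\ge\tfrac34\,\E[f(c_2);\,c_2\le\sigma].\]
\item[(b)] If $c_2$ is $\sigma$-good, $c_1>c_2$ and $\varphi_2>2\sigma$, then $\theta=\varphi_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $u\le\sigma$. By (\ref{eq:geo}), the probability that $c_2$ is at most $u$ and not good is at most $Q(u)/(4\sigma)\le F_2(u)/4$. Integrate over the level sets of $f$.

(b) Let $c_2\in I_k$. The types with second cost in $I_k$ and first cost above $\tau$ lie in $S_k$ and have $\Gamma\ge\eta_2-t_k$. Their probability is at least $\PP(c_2\in I_k)/2$. By Lemma \ref{lem:floor},
\[\eta_2\le t_k+4w_k/\PP(c_2\in I_k)\le\sigma+64\eps\sigma\le2\sigma.\]
So $\varphi_2\ne\eta_2$. Since $\varphi_2=c_2+\Gamma$, we also have $\Gamma>0$. Hence $\theta=\eta_1=\varphi_1$.
\end{proof}

\subsection{The Auction under the Regularity Assumption}\label{ssec:regular}
For $l\ge1$ with $t_l<\hi-\lo$, define
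\[Z_{j,l}=\{c_{-j}\le\tau,\ d_j>t_l,\ c_j\le2t_l\},\qquad v_{j,l}=\frac{\pi t_l}{2\,\PP(Z_{j,l})}.\]
The probability is positive: take $c_{-j}$ near $\lo$ and $c_j$ slightly above $c_{-j}+t_l$. The surcharges are
\[h_j(y)=\begin{cases}y+H_j(y),&y\le2\tau,\\ y+\max(H_j(y),v_{j,l}),&t_l<y\le2t_l,\ l\ge1.\end{cases}\]

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
The event $Z_{j,l}$ contains $\{c_{-j}\le\tau,\ 3t_l/2<c_j\le2t_l\}$, so (M3) gives $v_{j,l}\le H_j(2t_l)$. Hence $h_j(y)-y$ is non-decreasing.

\emph{Budget.} Since $h_j(d_j)$ is non-increasing in $c_{-j}$, conditioning on $c_{-j}\le\tau$ can only increase $\E[h_j(d_j);c_j\le p]$. On that event,
\[h_j(d_j)\le2H_j(c_j)+\sum_lv_{j,l}\one_{Z_{j,l}},\]
because $v_{j,l}\le H_j(c_j)$ when $c_j>2t_l$. The first term contributes $2R_j(p)$. The second contributes at most $\sum_{l\ge1:\,t_l<p}t_lF_j(\tau)/2\le R_j(p)$. So the budget is $3$.

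\emph{Payments.} We show that $\Pi\le35\rho\Psi/\eps$. If $\lo<t<\min(\delta,\tau)$, then $\kappa_1\ge h_1(t)=t+H_1(t)$. By (M3), Lemma \ref{lem:pay}(c) applies to $J=(t/2,t]$. Together with $\mu>\lo$, this gives $\mu\ge\min(\delta,\tau)/2$. By Lemma \ref{lem:pay}(b) we may assume $\delta>16\mu$, and then $\delta>8\tau$.

Choose $l\ge1$ with $4t_l<\delta\le8t_l$, and write $Z=Z_{1,l}$ and $v=v_{1,l}$. We have $\kappa_1\ge h_1(4t_l)\ge4t_l+H_1(2t_l)$. On $Z$, bundle $1$ ranks above bundle $2$ because $d_1<\delta$, and
\[v\le\alpha_1\le2t_l+H_1(2t_l)\le\kappa_1-4\tau.\]
So a type in $Z\setminus W_1$ loses and has $\Gamma\ge4\tau$. If its $c_2$ is $\tau$-good, Lemma \ref{lem:good}(b) gives $\theta=\varphi_1\ge v$. By (\ref{eq:theta}), such types have probability at most $8\eps Q(\tau)/v\le16\eps\,\PP(Z)$.

Since $\PP(Z\mid c_2)$ is non-increasing in $c_2$, Lemma \ref{lem:good}(a) shows that $c_2$ is $\tau$-good on at least three quarters of $Z$. So at least half of $Z$ lies in $W_1$, and
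\[\Psi\ge\frac{v\,\PP(Z)}2=\frac{\pi t_l}4\ge\frac\delta{128\rho}.\]
By (\ref{eq:pay}), $\Pi\le2\delta\le256\rho\Psi$.

Now average over the rivals' bids and sum over the sellers. Theorem \ref{thm:bench} and Lemma \ref{lem:dsic} finish the proof.
\end{proof}

\subsection{The Case without Regularity}\label{ssec:irregular}
Without regularity the surcharges have to be ironed. A rare type may then win by a narrow margin and force a high price, while typical types with the same surcharge lose. A random multiplier makes this unlikely. Each seller receives an independent draw $\xi$, uniform on $[1,2]$. We define $h_1$; the definition of $h_2$ is symmetric.

Let $k_0$ be the largest $k\le0$ with $\PP(c_1\in I_k)\ge Q(t_k)/(4\tau)$. The levels with $k\le0$ that fail this test have total probability at most $Q(\tau)/(2\tau)\le F_1(\tau)/2$. So $k_0$ exists, and with $\sigma=t_{k_0}$,
\[F_1(\sigma)\ge\frac1{4\rho},\qquad \beta:=\frac{Q(\sigma)}\sigma\ge\frac1{4\rho^2}.\]
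For $k\le0$, put $V_k=t_k+Q(t_k)/\PP(c_1\in I_k)$. Let $B(y)=0$ for $y\le\lo$, and otherwise
\[B(y)=\min\{V_k:\ k\le k_0,\ t_k\ge\min(y,\sigma)\}.\]
For $l\ge3$, put
\[s_l=2^l\sigma,\qquad Z_l=\{c_2\text{ is $\sigma$-good},\ s_l<d_1\le2s_l\},\qquad A_l=s_l+\frac{\beta s_l}{\PP(Z_l)}.\]
By Lemma \ref{lem:good}(a), good values have positive probability arbitrarily near $\lo$. So $A_l$ is finite when $s_l<\hi-\lo$; otherwise we set $A_l=\infty$. Let $A(y)=0$ for $y\le8\sigma$. For $s_l<y\le2s_l$, let $A(y)$ be $\min_{l'\ge l}A_{l'}$, rounded up to a power of two. The surcharge is the non-decreasing function
\[h_1(y)=\min(y,8\sigma)+B(y)+\xi A(y).\]

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
\emph{Budget.} We have $B\le V_{k_0}\le\sigma+4\tau$, and $V_k>\sigma+4\tau$ for $k_0<k\le0$. So $B(c_1)\le V_k$ when $c_1\in I_k$ and $k\le0$, and $B(c_1)\le5c_1$ when $c_1>\tau$. With (\ref{eq:geo}) this gives
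\[\E[B(d_1);c_1\le p]\le5R_1(p)+4Q(p)\le9R_1(p).\]
Next let $f(c_2)=\E_{c_1}[A(d_1);c_1\le p]$. This function is non-increasing, and it vanishes unless $p>\sigma$. By Lemma \ref{lem:good}(a),
\[\tfrac34F_2(\sigma)\,\E[f]\le\sum_{l:\,s_l<p}2A_l\,\PP(Z_l,\ c_1\le p)\le2R_1(p)F_2(\sigma)+4\beta p.\]
Since $\beta\le F_2(\sigma)$ and $F_1(p)\ge1/(4\rho)$, we get $\E[f]\le24\rho R_1(p)$. So for every $\xi$ the budget is at most $10+48\rho$.

\emph{Payments.} Fix the bids and draws of the rivals. This fixes $\kappa_1$, $\kappa_2$ and the labelling of the bundles. By Lemma \ref{lem:pay}(c), $W$ meets $S_k$ whenever $k\le0$ and $\kappa_1\ge V_k$. Since $\kappa_1\ge B(y)$ for $y<\delta$, it follows that $\mu\ge\min(\delta,\sigma)/2$. It also follows, by Lemma \ref{lem:pay}(a), that
\begin{equation}\label{eq:fallback}
\kappa_1\ge B(\sigma)\quad\Longrightarrow\quad\Psi\ge\eps\beta\sigma\ \text{ for every }\xi.
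\end{equation}
If $\delta\le8\sigma$, Lemma \ref{lem:pay}(b) gives $\Pi\le35\rho\Psi/\eps$.

Suppose $\delta>8\sigma$. Then (\ref{eq:fallback}) applies. Since $Q(t)\ge\beta t$ for $t\ge\sigma$, we get $\mu\le\Psi/(\eps\beta)$. By (\ref{eq:pay}), it remains to bound $\delta$. Let $s_l<\delta\le2s_l$, so that some type in $W_1$ has $d_1\in(s_l,2s_l]$. Let $a$ be the value of $A(d_1)$ at this type, and let $l'\ge l$ attain the minimum that defines it. Then $A(d_1)=a$ on $Z_{l'}$. So all types in $Z_{l'}$ have the same $\varphi_1-\varphi_2$ as this winning type, and rank bundle $1$ above bundle $2$. We have $a\ge s_{l'}\ge\max(8\sigma,\delta/2)$. Put $z=\kappa_1-8\sigma-B(\sigma)$. The winning type shows that $z\ge\xi a$.

If $z>\xi a+2\sigma$, a losing type in $Z_{l'}$ has $\varphi_2=\varphi_1-h_1(d_1)\ge z-\xi a>2\sigma$. By Lemma \ref{lem:good}(b), it has $\theta=\varphi_1\ge a$. By (\ref{eq:theta}), these types have probability at most $8\eps\beta\sigma/a\le\eps\,\PP(Z_{l'})$. Hence $\Psi\ge a\,\PP(Z_{l'})/2\ge\beta\delta/4$.

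Otherwise $z-2\sigma\le\xi a\le z$. This forces $4z/9\le a\le z$, which leaves at most two powers of two. For each of them, the event has probability at most $2\sigma/a$ over $\xi$, and $\delta\le2a$ on it. These draws therefore contribute at most $8\sigma$ to $\E_\xi[\delta]$. If there is any such draw, (\ref{eq:fallback}) gives $8\sigma\le8\,\E_\xi[\Psi]/(\eps\beta)$.

Adding the cases,
\[\E_\xi[\Pi]\le\Big(\frac{35\rho}\eps+\frac9{\eps\beta}+\frac4\beta\Big)\E_\xi[\Psi]\le\frac{75\rho^2}\eps\,\E_\xi[\Psi].\]
Theorem \ref{thm:bench} holds for each vector of draws, so the expected payment is $O(\rho^3)\OPT$. Some vector of draws does at least as well as the average, and Lemma \ref{lem:dsic} applies to it.
\end{proof}

\section{Limits of Dominant Strategy Auctions}\label{sec:limits}
The bounds in this section apply to all randomized DSIC and IIR mechanisms. We may assume that such a mechanism gives non-negative expected utility, and hence non-negative expected payment, at every profile. To see this, fix the rivals' bids, and subtract from a seller's payment the limit of his utility as all his costs tend to $\hi$. This limit is the infimum of his utility, and its mean is non-negative by IIR. So the change preserves DSIC and does not increase the expected payment.

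We write $G_a$ for the uniform distribution function on $(0,a)$. Mixtures of these have non-increasing densities, so they are regular.

\subsection{The Dependence on Balance}
\begin{theorem}\label{thm:lb}
For every $\rho\ge4$ there is a regular instance satisfying the assumptions of Section \ref{sec:model} in which every DSIC and IIR mechanism pays at least $(\rho/64)\OPT$. The instance can be chosen with disjoint bundles and unit demands.
\end{theorem}
\begin{proof}
Put $\zeta=1/(1000\rho)$ and $M=1/\zeta$, and let $n$ be large. Each of $n$ sellers offers one unit of item $1$ or one unit of item $2$, with
\[F_1=\tfrac12G_{1/\rho}+\tfrac12G_M,\qquad F_2=\tfrac1\rho F_1+\big(1-\tfrac1\rho\big)G_\rho.\]
Then $F_1/\rho\le F_2\le2F_1$. Let $Y=\{c_1\le1/\rho\}$, $q_1=\PP(Y)\in[1/2,3/4]$ and $q_2=(1-q_1)F_2(1)$. The demand for item $j$ is $D_j=\lfloor n(q_j-\zeta)\rfloor$. A single minded seller $0$ offers the entire demand. His cost $c_0$ has distribution $\frac34G_1+\frac14G_{nM}$.

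To obtain unit demands, replace item $j$ by one item for each set of $n-D_j+1$ XOR minded sellers. Place this item in bundle $j$ of those sellers and in the bundle of seller $0$. This leaves $\Omega$ unchanged.

\emph{A cheap BIC mechanism.} Let $\lambda=\PP(c_0>1)\le1/4$. If $c_0>1$, sellers with types in $Y$ supply bundle $1$, and the other sellers with $c_2\le1$ supply bundle $2$. If $c_0\le1$, each seller with type in $Y$ and $c_2\le1$ supplies bundle $2$ with probability $\lambda/(1-\lambda)$. The buyer pays $1/\rho$ for bundle $1$ and $1$ for bundle $2$. Then $X_1=\lambda\one_{\{c_1\le1/\rho\}}$ and $X_2=\lambda\one_{\{c_2\le1\}}$, so BIC and IIR hold for these sellers.

Seller $0$ is offered the price $nM$ if the assignment prescribed for $c_0>1$ would not meet the demand, and the price $1$ otherwise. The outcome is always feasible. By Hoeffding's inequality and $F_2(1)\le2/\rho$, for large $n$,
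\[\OPT\le\frac{3n}{4\rho}+1+2nMe^{-2n\zeta^2}\le\frac n\rho.\]

\emph{DSIC mechanisms.} Suppose one pays less than $n/64$. Condition on the event $c_0>nM/2$, which has probability $1/8$. The conditional expected payment is less than $n/8$, so seller $0$ is used with conditional probability at most $\zeta$. Average the conditional interim rules of the $n$ other sellers. By DSIC, the result satisfies (\ref{eq:ic}). It also satisfies $U\ge0$, $\E[T]<1/8$ and $\E[X_j]\ge q_j-3\zeta$.

Outside $Y$ we have $H_1(c_1)\ge M$, so (M2) gives $\E[X_1;Y^c]\le\zeta$. Since $X_1+X_2\le1$, it follows that $\E[X_2;Y]\le4\zeta$. Hence
\[\E[X_2\mid Y]\le8\zeta,\qquad \E[X_2\mid Y^c]\ge F_2(1)-28\zeta.\]
Above $1/\rho$ we have $f_2\le1/\rho$. Therefore
\begin{align*}
\E[U(c_1,1/\rho)\mid Y^c]&\ge\int_{1/\rho}^M\E[X_2(c_1,y)\mid Y^c]\,dy\\
&\ge\rho\big(F_2(1)-F_2(1/\rho)-28\zeta\big)\ge\tfrac9{16}-28\rho\zeta.
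\end{align*}
As $U$ is non-increasing, the same bound holds conditionally on $Y$. Below $\rho$ we have $f_2\ge1/(2\rho)$, so $\int_0^\rho\E[X_2(c_1,y)\mid Y]\,dy\le16\rho\zeta$. Thus $\E[U(c_1,y)\mid Y]\ge9/16-44\rho\zeta\ge1/2$ for all $y\le\rho$. This gives $\E[U]\ge q_1F_2(\rho)/2\ge3/16$, contradicting $\E[T]<1/8$.
\end{proof}

\subsection{Sellers with Three Bundles}
\begin{theorem}\label{thm:three}
For all small $\gamma>0$ there is an instance with three items, free disposal, one single minded seller and two sellers with XOR bids on three bundles each, with the following properties. All costs are independent and regular. Each seller's distribution functions have a common support and are within a factor $1/(1-\gamma)$ of each other. Every DSIC and IIR mechanism pays $\Omega(1/\gamma)\OPT$.
\end{theorem}
\begin{proof}
Seller $1$ offers item $j$ at cost $x_j$. Seller $2$ offers the two items other than $j$ at cost $y_j$. Seller $0$ offers all three items. If seller $0$ is not used, sellers $1$ and $2$ must supply bundles with the same index.

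The costs $x_1,y_2$ have distribution $(1-\gamma^5)G_{\gamma^2}+\gamma^5G_1$. The costs $x_2,x_3,y_1,y_3$ have distribution $(1-\gamma)G_{\gamma^2}+\gamma G_1$. The cost $c_0$ has distribution $0.9\,G_{\gamma^2}+0.1\,G_{\gamma^{-3}}$. Call a cost \emph{low} if it is at most $\gamma^2$, and \emph{high} otherwise.

\emph{A cheap BIC mechanism.} Offer seller $0$ the price $\gamma^{-3}$ if $x_1$ or $y_2$ is high, and $\gamma^2$ otherwise. If he declines, use an index $j$ with $x_j$ and $y_j$ both low. If there is none, then $x_2$, $y_1$ and at least one of $x_3,y_3$ are high. In that case use index $2$ if $y_3$ is high, and index $1$ otherwise.

Whatever seller $1$ or $2$ bids, he supplies a given bundle with probability at most $0.1$ if his bid on it is low, and at most $\gamma^2$ if it is high. Place redundant orders when $c_0$ is low, so that these probabilities become exactly $0.1$ and $\gamma^2$. This is possible because $c_0$ is low with probability at least $0.9$. For each bundle, the interim rule is now that of posting the price $1$ with probability $\gamma^2$ and the price $\gamma^2$ with probability $0.1-\gamma^2$. The corresponding payments give BIC and IIR. So
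\[\OPT\le6(1.1)\gamma^2+\gamma^2+2\gamma^5\gamma^{-3}\le10\gamma^2.\]

\emph{DSIC mechanisms.} Suppose that along some sequence $\gamma\to0$ there are DSIC mechanisms paying $o(\gamma)$. Condition on $c_0>\gamma^{-3}/2$, an event of probability $1/20$, and average over $c_0$. Let $\chi_j(x,y)$ and $\chi'_j(x,y)$ be the probabilities that sellers $1$ and $2$ supply bundle $j$, and let $\chi_0(x,y)$ be the probability that seller $0$ is used. Feasibility gives
\begin{equation}\label{eq:feas}
1-\chi'_1\le\chi_0+\chi_2+\chi_3,\qquad\chi_2+\chi'_1\le1+\chi_0.
\end{equation}
Draw $x$, $y$ and $\tilde y$ independently from the priors, conditioned as follows:
\begin{align*}
&x_1\text{ low},\quad x_2\in(1/2,5/8),\quad x_3>1/2;\\
&y_2\text{ low},\quad y_1\in(1/2,5/8),\quad y_3>1/2;\\
&\tilde y_2,\tilde y_3\text{ low},\quad\tilde y_1>3/4.
\end{align*}
These events have probabilities of order $\gamma^2$, $\gamma^2$ and $\gamma$. Since seller $0$ costs at least $\gamma^{-3}/2$, both $\E\chi_0(x,y)$ and $\E\chi_0(x,\tilde y)$ tend to $0$.

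Against $\tilde y$, a type of seller $1$ with three low costs earns at least $(\chi_2+\chi_3)(x,\tilde y)/2-\gamma^2$ by bidding $x$. Such types have probability tending to $1$, and his expected utility is $o(\gamma)$. So $\E(\chi_2+\chi_3)(x,\tilde y)\to0$, and (\ref{eq:feas}) gives $\E\chi'_1(x,\tilde y)\to1$.

Apply (\ref{eq:mon}) to the types $y$ and $\tilde y$ of seller $2$, with $x$ fixed. Since $\tilde y_1-y_1\ge1/8$, $|\tilde y_2-y_2|\le\gamma^2$ and $0<y_3-\tilde y_3<1$,
\[\chi'_1(x,y)\ge\chi'_1(x,\tilde y)-8\big(\gamma^2+\chi'_3(x,\tilde y)\big).\]
So $\E\chi'_1(x,y)\to1$. The priors and the feasible set are invariant under exchanging sellers $1$ and $2$ together with indices $1$ and $2$. Hence also $\E\chi_2(x,y)\to1$. This contradicts the second inequality in (\ref{eq:feas}).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For procurement with independent costs and free disposal, in the model of Section \ref{sec:model}, we have shown the following.
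\begin{itemize}
\item With two bundles per seller and regular costs, the worst case ratio between the best DSIC payment and the optimal Bayesian payment is $\Theta(\rho)$. A deterministic scoring auction attains this order under every covering constraint.
\item Without regularity the ratio is $O(\rho^3)$.
\item With three bundles per seller the ratio is unbounded, even in a fixed market with regular, nearly balanced costs.
\end{itemize}
Several questions remain. We do not know the right power of $\rho$ without regularity, or the best constant when $\rho=1$. We have not described the exactly optimal BIC auction. It would also be useful to combine XOR bids with private capacities.

\end{document}
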